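# Locally minimax log-density estimation under a known error envelope

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate likelihood inference; Confidence interval; Hellinger modulus; Kernel selection; Local likelihood

**Abstract.** Estimation of a log-density is considered at a point that may lie anywhere, including beyond the range of the sample. The log-density is assumed to be within a known envelope of a $k$-dimensional linear space containing the constants, as happens when a Taylor remainder can be bounded. A local likelihood method with a data-driven kernel is constructed, giving confidence intervals that are valid in finite samples throughout the model. At every density that satisfies the envelope with a factor of two to spare, its error matches the two-point lower bound for that density. The match is up to an additive term of order $n^{-1/2}$, and factors in error and sample size that depend on $k$ alone. No tail condition or lower bound on the density is needed, and no logarithmic factor is lost. The result holds for every linear function of the coefficients, on any sample space. Its analogue is shown to fail for balls of bivariate log-densities with bounded third derivatives. The optimal error is found in closed form where the log-density is roughly linear near the estimation point.

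## 1. Introduction

In approximate likelihood inference, an intractable log-likelihood is replaced by a log-density estimate computed from simulations (Diggle and Gratton, 1984). The estimation point is dictated by the observed data, and at many parameter values it falls where simulations are scarce or absent. Hazelton and Cox (2016) showed that the usual expansion of the mean squared error of a kernel log-density estimator can be badly misleading in such places. They proposed a bandwidth selector aimed at the exact error, and found that it did well in numerical experiments. Their theory concerns a fixed density and a fixed point as the sample size grows. This leaves open the question behind their work. How accurately can the logarithm of a given density be estimated, at a given point and sample size, and what smoothing achieves that accuracy?

Local likelihood (Loader, 1996; Hjort and Jones, 1996) is a natural tool, but its theory also concerns regions where data are plentiful (see Strähl et al., 2020). The finite sample bounds of Dovgal (2016) are for a prescribed window, with small relative variation of the density and a large effective sample size. On the raw scale, Patschkowski and Rohde (2016) treat regions of low density, and Bertin and Klutchnikoff (2026) obtain minimax rates on irregular domains. Bounds on that scale say little about the logarithm once the error is comparable to the density.

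We measure the difficulty of an individual density by its hardest two-point subproblem, following Low (1997) and Cai and Low (2015). Two-point bounds are known to give the worst-case risk for linear functionals over convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Those results do not apply here, since the model is not closed under mixing and the worst case is not our target. Attaining the bound density by density is harder. For symmetric location problems, Compton and Valiant (2025) did so up to logarithmic factors under log-concavity, and showed that unimodality is not enough. Wang and Gao (2026) removed the logarithmic factors in the log-concave case.

Our main result is that the two-point bound can be attained in every approximate exponential family. This means a model in which the log-density is within a known envelope $\rho$ of a $k$-dimensional linear space containing the constants. The space, the envelope and the dominating measure are otherwise arbitrary. One estimator attains the bound, up to constants depending only on $k$ and an additive term of parametric order, at every density within $\rho/2$ of the space. It does so simultaneously for error probabilities down to those exponentially small in the sample size. We know of no earlier result of this kind, even for the value of a univariate log-density with a quadratic bound on its Taylor remainder.

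The model and benchmark are set out in Section 2. Section 3 gives the method and the main theorem, and shows that the conclusion can fail for global smoothness classes. In Section 4 we return to approximate likelihood inference and evaluate the optimal error in the tails.

## 2. Log-density estimation and the two-point bound

Let $X_1,\dots,X_n$ be a random sample from a density $f$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Fix measurable functions $v:\mathcal X\to\mathbb R^k$, with $v_1\equiv1$, and $\rho:\mathcal X\to[0,\infty]$. The model $\mathcal M(\rho)$ consists of the pairs $(f,\theta)$, with $f$ a probability density and $\theta\in\mathbb R^k$, for which

$$|\log f(y)-\theta^{\mathsf T}v(y)|\le\rho(y)\quad\text{for all }y. \tag{1}$$

Nothing is assumed where $\rho=\infty$. This is the log-density counterpart of the approximately linear regression model of Sacks and Ylvisaker (1978). The target is $\gamma=c^{\mathsf T}\theta$ for a given vector $c$.

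The leading example is the *Taylor model* at $x\in\mathbb R^d$. Here $\mu$ is Lebesgue measure, $v(y)$ lists the monomials in $y-x$ of degree less than $\beta$, and $\rho(y)=L\|y-x\|^\beta$. Writing $\psi=\log f$, we have $\theta_1=\psi(x)$, and the other coefficients give the derivatives of $\psi$ at $x$. None of them is assumed bounded. Other choices of $\mu$, $v$ and $\rho$ describe irregular domains, anisotropic or purely local smoothness, and discrete data.

Put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. The local modulus at $(f,\theta)$ is

$$\omega(\epsilon)=\sup\{|c^{\mathsf T}(\theta'-\theta)|:(g,\theta')\in\mathcal M(\rho),\ H^2(f,g)\le\epsilon\}. \tag{2}$$

We also use the two-point risk for squared error capped at $B^2$,

$$\mathcal R(n,B)=\sup_{(g,\theta')\in\mathcal M(\rho)}\ \inf_{\tilde\gamma}\ \max_{(p,\vartheta)\in\{(f,\theta),(g,\theta')\}}\mathsf E_p\min\{(\tilde\gamma-c^{\mathsf T}\vartheta)^2,B^2\},$$

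where $\tilde\gamma$ is based on $n$ observations. This is the risk of an oracle that has been told all but one bit of the truth. The first two parts of the following proposition are standard.

**Proposition 1.** *Let $(f,\theta)\in\mathcal M(\rho)$ and $0<\epsilon\le1$.*

(i) $\mathcal R(n,B)\ge\frac1{16}e^{-2n\epsilon}\min\{\omega(\epsilon)^2,B^2\}$.

(ii) *Let $3\le s\le 8n$. Any confidence interval with coverage at least $1-e^{-s}$ throughout $\mathcal M(\rho)$ has length at least $\omega(s/(8n))$ with probability at least $3e^{-s}$ under $f$.*

(iii) *If $(f,\theta)\in\mathcal M(\rho/2)$ and $\mathbb P(\rho(X_1)\ge\sqrt\epsilon)\ge1/2$, then $\omega(\epsilon)\ge|c_1|\sqrt\epsilon/6$.*

See Appendix A for a proof.

## 3. Local likelihood with a data-driven kernel

### 3.1. Method and theory

Let $D=k(k+1)/2$, and let $C_0\ge1$ be the absolute constant of Lemma 1 in Appendix B. Define

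$$J=\lceil(240C_0)^2D^3\rceil,\quad \tau=40J(3200C_0k^2D)^2,\quad T=40JD\tau,\quad t=\frac{\tau}{40k^2}. \tag{3}$$

These depend only on $k$ and satisfy $t=80C_0\sqrt{DT}$. The basic procedure uses three independent subsamples, each of size $N\ge8T$.

*Step 1: the window.* For each observation in the first subsample, draw an independent $U_i$ uniformly on $(0,1)$ and form

$$Z_i=\frac{v(X_i)}{\rho(X_i)+\sqrt{U_i}},$$

with $Z_i=0$ if $\rho(X_i)=\infty$. Take $J$ disjoint blocks of $b=\lfloor N/\tau\rfloor$ such vectors. Let $\mathcal E_j$ be the origin-centred ellipsoid of least volume that contains block $j$, within the linear span of that block. Set $\mathcal E=\bigcap_j\mathcal E_j$ and

$$R(y)=\inf\{r>0:v(y)\in r\mathcal E\}\in(0,\infty],\qquad G(y)=\min\{(R(y)-\rho(y))_+,1\},$$

with $G=0$ where $\rho=\infty$. The window is $\{G>0\}$. Informally, $R(y)$ is the uncertainty of the fit at $y$, so an observation is used when that uncertainty exceeds the possible model error. On the window, write $\sigma=\rho+G$ and $\tilde v=v/\sigma$.

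*Step 2: the kernel.* Let $\hat\lambda$ be the measure with mass $G(X_i)^2$ at each point of the second subsample. Choose a linear subspace $S\subseteq\mathbb R^k$ to minimize $\hat\lambda\{v\notin S\}+2kt\dim S$. Then choose a positive definite operator $M$ on $S$ to minimize

$$\int_{\{v\in S\}}\log(1+\tilde v^{\mathsf T}M\tilde v)\,d\hat\lambda-t\log\det M. \tag{4}$$

Both minima exist. Powers of $M$ are extended by zero on $S^\perp$. Write $r^2=\tilde v^{\mathsf T}M\tilde v$ and $\|a\|_*=(a^{\mathsf T}M^{-1}a)^{1/2}$. The kernel is

$$w=\frac{G^2}{\sigma\min(\sigma,1)\sqrt{1+r^2}}\quad\text{on }\{G>0,\ v\in S\},$$

and zero elsewhere.

*Step 3: the fit.* Using the third subsample, let $\hat\theta$ maximize the concave local log-likelihood

$$\ell(\vartheta)=\sum_iw(X_i)\,\vartheta^{\mathsf T}v(X_i)-N\int w\,e^{\vartheta^{\mathsf T}v-\rho}\,d\mu. \tag{5}$$

Return the convex set

$$\hat\Theta=\Big\{\vartheta:\ \|\vartheta-\hat\theta\|_*\le36T/t,\quad N\int G^2e^{\vartheta^{\mathsf T}v-\rho}\,d\mu\le T\Big\}, \tag{6}$$

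or the empty set if there is no maximizer. The second constraint excludes fits that put appreciable mass where no data were seen.

When $k=1$, $\rho=L\|y-x\|^\beta$ and $R\le1$, the kernel is proportional to $(1-\|y-x\|^\beta/h^\beta)_+^2$ with $Lh^\beta=R$. Step 1 is then an ordinary bandwidth selector. In general it selects the shape of the window as well as its size.

To obtain all confidence levels, put $N_j=\lfloor n/(3\cdot2^j)\rfloor$ and consider the integers $j\ge0$ with $N_j\ge8T$. For each of them, run the procedure on $2^j$ disjoint groups of $3N_j$ observations. Let $I_j$ be the closed convex hull of the numbers that belong to more than half of the resulting sets $c^{\mathsf T}\hat\Theta$. The estimator $\hat\gamma$ is any point of $\bigcap_{i\ge j}I_i$, for the smallest $j$ that makes this set nonempty, and is zero if there is no such $j$. The confidence interval is $\hat I_s=\bigcap_{j:\,2^j\ge4s}I_j$. All choices are understood to be made measurably.

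**Theorem 1.** *There is a constant $C$, depending only on $k$ and bounded by a fixed polynomial in $k$, with the following property. Assume that*

(A1) $(f,\theta)\in\mathcal M(\rho)$.

*Then for every $1\le s\le n/C$, with probability at least $1-e^{-s}$, the interval $\hat I_s$ contains both $\gamma$ and $\hat\gamma$. If in addition*

(A2) $(f,\theta)\in\mathcal M(\rho/2)$,

*then on the same event every point of $\hat I_s$ is within distance*

$$\Delta_s=C\Big\{\omega(Cs/n)+|c_1|\sqrt{s/n}\Big\} \tag{7}$$

*of $\gamma$.*

This theorem and its corollaries are proved in Appendix B.

The second term in (7) comes from normalizing densities, and is absent for derivatives of the log-density. By Proposition 1(iii), it can also be dropped, at the cost of a larger $C$, whenever $\rho(X_1)\ge\sqrt{s/n}$ with probability at least one half. It therefore matters only when the model is nearly parametric at the given sample size. Apart from that term, Proposition 1(ii) shows that no valid interval improves on (7) by more than constants in length and sample size, even at a single density satisfying (A2).

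The estimator does not depend on $s$, so we can integrate the bound to control exact mean squared error. We cap the loss at $n^2$, which plays the part of the floor $e^{-n}$ used by Hazelton and Cox (2016).

**Corollary 1.** *Let $\gamma=\theta_1$ and assume* (A2). *There is a constant $C'$, depending only on $k$, such that for $n\ge C'$,*

$$\mathsf E\min\{(\hat\gamma-\gamma)^2,n^2\}\le C'\big\{\mathcal R(\lfloor n/C'\rfloor,n)+n^{-1}\big\}.$$

At a fixed confidence level, the envelope can be chosen from an ordered family.

**Corollary 2.** *Fix $v$, $c$, $s\ge1$ and envelopes $\rho_1\ge\rho_2\ge\cdots$, and put $s_l=s+2\log(l+1)$. There is one estimator with the following property. Whenever $(f,\theta)\in\mathcal M(\rho_l/2)$ and $s_l\le n/C$, its error is at most $\Delta_{s_l}$, computed for $\rho_l$, with probability at least $1-e^{-s}$.*

### 3.2. The role of the envelope

One might expect Theorem 1 to hold for any symmetric convex constraint on the log-density. In fact it fails for one of the most familiar. Let $\mathcal H(L)$ be the set of positive densities on $[-2,2]^2$ whose logarithms have continuous third-order partial derivatives bounded by $L$. Let $\omega_f^{\mathcal H}$ be the local modulus of $\log f(x)$ at $x=(0,1)$, with alternatives in $\mathcal H(L)$.

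**Theorem 2.** *There are absolute constants $C_1,\epsilon_1>0$ with the following property. For every $n$ there exist $L>0$, $\Delta\ge1$ and a family $\mathcal G\subset\mathcal H(L/2)$ such that*

$$\omega_f^{\mathcal H}(\epsilon)\le C_1\Delta\sqrt\epsilon\qquad(f\in\mathcal G,\ 1/n\le\epsilon\le\epsilon_1),$$

*while every estimator of $\log f(x)$ from $n$ observations has error at least $\Delta$, with probability at least $1/3$, for some $f\in\mathcal G$.*

The construction is in Appendix C. Over these classes the two-point bound can be too small by a factor of order $\sqrt n$. The densities in $\mathcal G$ concentrate on a thin, irregular ridge, whose width cannot be learned without knowing its course.

## 4. Approximate likelihood inference in the tails

### 4.1. Overview

Suppose that $f$ is the density of simulator output at a fixed parameter value. For one observed data point $x$, the log-likelihood is $\theta_1$ in the Taylor model. Theorem 1 gives an interval for it that accounts for both smoothing bias and Monte Carlo error.

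Hazelton and Cox (2016) also raise the problem of estimating a sum $\sum_{j=1}^m\psi(y_j)$ over several observed points. Take $\rho(y)=L\min_j\|y-y_j\|^\beta$, and let $v$ span the functions that are polynomials of degree less than $\beta$ on each Voronoi cell of the $y_j$. The sum is then $c^{\mathsf T}\theta$ with $c=\sum_jv(y_j)$. Theorem 1 applies to every configuration of the points, with a constant that grows polynomially in $m$.

### 4.2. Results

For a single point, the modulus often has a simple form. Let $p=\|\nabla\psi(x)\|$, and define $h_0$ and $h_*$ by

$$f(x)\,h_0^d\min(L^2h_0^{2\beta},1)=\epsilon,\qquad h_*=\frac{\log(1+ph_0)}{p}, \tag{8}$$

with $h_*=h_0$ if $p=0$. For $\epsilon=1/n$ and $Lh_0^\beta\le1$, $h_0$ is the classical bandwidth that balances squared bias against variance.

**Theorem 3.** *There are constants $A$ and $A'$, depending only on $d$ and $\beta$, with the following property. Consider $\gamma=\psi(x)$ in the Taylor model on $\mathbb R^d$, with $L>0$ and $0<\epsilon\le1$. Assume* (A2) *and*

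(A3) *$\psi$ is differentiable at $x$, and $|\psi(y)-\psi(x)-\nabla\psi(x)^{\mathsf T}(y-x)|\le1+p\|y-x\|/4$ whenever $\|y-x\|\le Ah_*$.*

*Then $Lh_*^\beta/A'\le\omega(\epsilon)\le A'Lh_*^\beta$.*

A proof is given in Appendix D.

The classical calculation therefore has the right order when $ph_0$ is bounded. On a steeper slope it is too pessimistic, because a slightly wider window contains exponentially more data.

As an example, let $f$ be standard normal on $\mathbb R^d$, with $\beta\ge2$ and $L=1$. Then (A2) holds at every $x$, we have $p=\|x\|$, and (A3) holds if $Ah_*\le p/2$. Take $\|x\|=\sqrt{2\log n}+a_n$ with $a_n\ge0$ bounded, and let $\epsilon$ be a fixed multiple of $1/n$. Eq. (8) gives $\log h_0=a_np/d+O(1)$, so for large $n$ the optimal error has order

$$\Big(a_n+\frac{\log\log n}{\sqrt{\log n}}\Big)^{\beta}.$$

In particular, $\hat\gamma$ is consistent whenever $a_n\to0$. This includes $a_n=(\log n)^{-1/4}$. For that choice $nf(x)\to0$, and with probability tending to one $x$ is further from the origin than every observation.

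## 5. Discussion

Theorem 1 replaces the asymptotic balance of bias and variance by a benchmark that remains attainable where the data run out. The main obstacle is that the window must be learned. Uniform bounds over all candidate windows generally cost a factor of $\log n$, as do the general bounds for $\rho$-estimators on Vapnik–Chervonenkis classes (Baraud et al., 2017). Step 1 avoids that cost. The window it produces has bounded weighted mass, $N\int G^2f\,d\mu\le T$, and yet carries information about every direction in which it constrains the fit.

Several ingredients are borrowed. The count of points outside an enclosing ellipsoid is the sampling lemma of Gärtner and Welzl (2001). Criterion (4) is a scatter M-estimate of the kind studied by Kent and Tyler (1991), and its use to bound leverage follows Krasker and Welsch (1982). The choice of $S$ resembles the Forster decomposition of Diakonikolas et al. (2021). Intervals are combined as in Lepskii (1991) and Devroye et al. (2016). Hiding information in an unknown oscillation, as in Theorem 2, is also the device behind a negative result of Compton and Valiant (2025).

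The results are theoretical. The constants in (3) were chosen to make the proof short and are far too large for practical use, and we have made no numerical study. The envelope must be known, or belong to a known ordered family. The best dependence on $k$ remains open, and it would matter for log-likelihoods with many observed points.

## Appendix A. Proof of Proposition 1

If $H^2(f,g)\le\epsilon\le1$, the Hellinger affinity of the two $n$-sample distributions is at least $(1-\epsilon/2)^n\ge e^{-n\epsilon}$. Write $\gamma'=c^{\mathsf T}\theta'$.

(i) By Le Cam's inequality, the two error probabilities of any test sum to at least $e^{-2n\epsilon}/2$. Any estimator therefore has error at least $|\gamma'-\gamma|/2$ with probability at least $e^{-2n\epsilon}/4$ under one of the two densities. Now take the supremum over $(g,\theta')$.

(ii) Let $I$ be the interval and $\epsilon=s/(8n)$. By Cauchy–Schwarz the affinity is at most $\mathbb P_f(\gamma'\in I)^{1/2}+\mathbb P_g(\gamma'\notin I)^{1/2}$. Hence
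$$\mathbb P_f(\gamma'\in I)\ge(e^{-s/8}-e^{-s/2})^2\ge4e^{-s}.$$
Under $f$, the interval thus contains both $\gamma$ and $\gamma'$ with probability at least $3e^{-s}$. Let $|\gamma'-\gamma|$ increase to $\omega(\epsilon)$.

For (iii) and later use, suppose that $\tilde g\ge0$, $\int\tilde g\,d\mu>0$ and $\|\sqrt{\tilde g}-\sqrt f\|_2\le\delta$. Then $|\|\sqrt{\tilde g}\|_2-1|\le\delta$, so $g=\tilde g/\int\tilde g\,d\mu$ satisfies

$$H(f,g)\le2\delta,\qquad\text{and}\quad\Big|\log\int\tilde g\,d\mu\Big|\le4\delta\ \text{ if }\delta\le1/2. \tag{A.1}$$

Since $v_1\equiv1$, normalization changes only the first coefficient in (1).

(iii) Take $\tilde g=f\exp(-\tfrac12\sqrt\epsilon\,\mathbf 1_{\{\rho\ge\sqrt\epsilon\}})$. It satisfies (1) with coefficient vector $\theta$, and (A.1) gives $H^2(f,g)\le\epsilon$. As $\int\tilde g\,d\mu\le1-\sqrt\epsilon/6$, normalization increases $\theta_1$ by at least $\sqrt\epsilon/6$. □

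## Appendix B. Proof of Theorem 1 and its corollaries

We use two known results. The first follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996), since half-spaces in $\mathbb R^D$ have Vapnik–Chervonenkis dimension $D+1$.

**Lemma 1.** *Let $(W_i,\Xi_i)$, $i\le m$, be independent and identically distributed, with $W_i\ge0$ and $\Xi_i$ a symmetric $k\times k$ matrix. For an absolute constant $C_0\ge1$,*

$$\mathsf E\sup_Q\Big|\sum_{i=1}^m\big\{W_i\mathbf 1_Q(\Xi_i)-\mathsf E[W_1\mathbf 1_Q(\Xi_1)]\big\}\Big|\le C_0\sqrt{Dm\,\mathsf EW_1^2},$$

*where $Q$ ranges over the half-spaces $\{\Xi:\operatorname{tr}(B\Xi)>s\}$.*

The second is John's theorem and its converse (John, 1948; Ball, 1992). Let $F$ be a finite family of vectors, and let $\mathcal E(F)$ be its minimal ellipsoid as in Step 1. An ellipsoid $\{\Sigma^{1/2}u:\|u\|\le1\}$ containing $F$ equals $\mathcal E(F)$ if and only if

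$$\Sigma=\sum_i\alpha_iz_iz_i^{\mathsf T} \tag{B.1}$$

for some $\alpha_i>0$ and some points $z_i$ of $F$ on its relative boundary. In that case $\sum_i\alpha_i=\operatorname{rank}\Sigma\le k$.

By Carathéodory's theorem, at most $D$ points are needed in (B.1), and we call such a set a *basis*. It follows that any subfamily containing a basis has the same ellipsoid. Adding a point of $\mathcal E(F)$ to $F$ also leaves the ellipsoid unchanged.

Consider one run of the basic procedure under (A1). Define

$$d\lambda=NG^2f\,d\mu,\qquad \eta(a)=\max_{z\in\mathcal E}|a^{\mathsf T}z|,\qquad \kappa=\sqrt{\tau/(8T)}.$$

**Lemma 2.** *With probability at least $38/40$, we have $\lambda(\mathcal X)\le T$ and*

$$\lambda\{|a^{\mathsf T}\tilde v|>\kappa\eta(a)/(2k)\}\ge5k^2t\quad\text{for all }a\text{ with }\eta(a)>0. \tag{B.2}$$

**Proof.** Let $(X,U,Z)$ be a fresh copy of $(X_i,U_i,Z_i)$, and let $\mathbb P'$ denote probability over this copy alone. Put $W_j=(b+1)\mathbb P'(Z\notin\mathcal E_j)$.

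*Moments of $W_1$.* Among $b+1$ vectors, one that lies outside the ellipsoid of the others belongs to every basis. There are at most $D$ such vectors, so exchangeability gives $\mathsf EW_1\le D$.

Among $b+2$ vectors, consider an unordered pair whose members both lie outside the ellipsoid of the other $b$. One member belongs to a fixed basis of the whole family. The other belongs to a fixed basis of the family with the first removed. There are thus at most $D^2$ such pairs, and
$$\mathsf EW_1^2\le(b+1)^2D^2\Big/\binom{b+2}2\le2D^2.$$

*Mass in each direction.* Let $\Sigma_j$ be the matrix of $\mathcal E_j$. For $a\in\mathbb R^k$ and $s>0$, define

$$\pi_j(a,s)=\mathbf 1_{\{a^{\mathsf T}\Sigma_ja>s^2\}},\qquad \nu_j(a,s)=(b+1)\,\mathbb P'(Z\notin\mathcal E_j,\ |a^{\mathsf T}Z|>s/k).$$

We claim that $\mathsf E\nu_1(a,s)\ge\mathsf E\pi_1(a,s)$. Adjoin $Z$ to the first block, and let $\Sigma^+$ be the matrix for the enlarged block. If $a^{\mathsf T}\Sigma_1a>s^2$, then by (B.1) some vector of the first block has $(a^{\mathsf T}Z_i)^2>s^2/k$. Hence $a^{\mathsf T}\Sigma^+a>s^2/k$. By (B.1) again, the enlarged block has a vector $z$ on the relative boundary of its ellipsoid with $|a^{\mathsf T}z|>s/k$.

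Almost surely, every such boundary vector lies outside the ellipsoid of the other $b$ vectors. Otherwise it would lie exactly on the relative boundary of that ellipsoid. Given everything except its own uniform variable, this happens for at most one value of that variable. The claim now follows by exchangeability.

*Uniformity.* Lemma 1, with unit weights and $\Xi_j=\Sigma_j$, gives
$$\mathsf E\sup_{a,s}\Big|J^{-1}\sum_j\pi_j-\mathsf E\pi_1\Big|\le C_0\sqrt{D/J}.$$
Given the blocks, draw $\zeta_j$ independently from the law of $Z$ conditioned on $Z\notin\mathcal E_j$, with $\zeta_j=0$ if $W_j=0$. Then $\nu_j(a,s)$ is the conditional mean of $W_j\mathbf 1_{\{|a^{\mathsf T}\zeta_j|>s/k\}}$. Jensen's inequality and Lemma 1, with $\Xi_j=\zeta_j\zeta_j^{\mathsf T}$, give
$$\mathsf E\sup_{a,s}\Big|J^{-1}\sum_j\nu_j-\mathsf E\nu_1\Big|\le C_0\sqrt{2D^3/J}.$$
By (3), the two bounds sum to at most $1/80$. Markov's inequality shows that, with probability at least $38/40$, the two suprema sum to at most $1/2$ and $\sum_jW_j\le40JD$. We work on this event.

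*Conclusion.* We have $Z\notin\mathcal E$ exactly when $\sqrt U<G(X)$, and $\tau/2\le N/(b+1)\le\tau$. Therefore
$$\lambda(\mathcal X)=N\,\mathbb P'(Z\notin\mathcal E)\le\tau\sum_jW_j\le T.$$
Take $s=\eta(a)/2>0$. Every $\pi_j(a,s)$ equals one, so the claim gives $J^{-1}\sum_j\nu_j(a,s)\ge1/2$. Consequently
$$N\,\mathbb P'(Z\notin\mathcal E,\ |a^{\mathsf T}Z|>s/k)\ge\tau/4.$$
Also $N\,\mathbb P'(\sqrt U<\kappa G(X))\le\kappa^2T=\tau/8$. If $\kappa G(X)\le\sqrt U<G(X)$, then $|a^{\mathsf T}\tilde v(X)|\ge\kappa|a^{\mathsf T}Z|$. The left side of (B.2) is therefore at least $\tau/8=5k^2t$. □

**Lemma 3.** *The minima in Step 2 exist. Given a first subsample for which Lemma 2 holds, with probability at least $39/40$ we have, for all $a$,*

$$\eta(a)\le\frac{2k}{\kappa}\|a\|_*,\qquad \int_{\{v\in S\}}\frac{|a^{\mathsf T}\tilde v|}{\sqrt{1+r^2}}\,d\lambda\ge\frac t2\|a\|_*. \tag{B.3}$$

**Proof.** The criterion for $S$ takes finitely many values, so it has a minimum. Comparing $S$ with $\mathbb R^k$ and with $S\cap a^\perp$ gives

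$$\hat\lambda\{v\notin S\}\le2k^2t,\qquad \hat\lambda\{v\in S,\ a^{\mathsf T}v\ne0\}\ge2kt\quad\text{for unit vectors }a\in S.$$

The measure $\hat\lambda$ has finite support and the unit sphere is compact. Hence the second bound remains true with $|a^{\mathsf T}\tilde v|>\delta$ in place of $a^{\mathsf T}v\ne0$, for some $\delta>0$ independent of $a$. Taking $a$ to be a leading eigenvector of $M$ shows that (4) is at least $2kt\log(1+\delta^2\|M\|)-t\log\det M$. Its sublevel sets are therefore compact in the positive definite cone, and a minimizer exists. If $S=\{0\}$ there is nothing to minimize.

Put $z=M^{1/2}\tilde v/\sqrt{1+r^2}$. The derivative of (4) vanishes at the minimizer, which gives

$$\int_{\{v\in S\}}zz^{\mathsf T}d\hat\lambda=t\,\Pi_S, \tag{B.4}$$

where $\Pi_S$ is orthogonal projection onto $S$. Taking traces shows that $\hat\lambda\{v\in S,\ r>1\}\le2kt$.

Apply Lemma 1 with $W=G^2$ and $\Xi=\tilde v\tilde v^{\mathsf T}$ (zero outside the window), noting that $N\,\mathsf EW^2\le T$. With probability at least $39/40$,

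$$|\hat\lambda(F)-\lambda(F)|\le40C_0\sqrt{DT}=t/2\quad\text{for all sets }F=\{\tilde v^{\mathsf T}B\tilde v>s\}. \tag{B.5}$$

If $\eta(a)>0$, the set in (B.2) then has $\hat\lambda$-mass greater than $4k^2t$. It must contain a point with $v\in S$ and $r\le1$. At that point
$$\kappa\eta(a)/(2k)<|a^{\mathsf T}\tilde v|\le r\|a\|_*\le\|a\|_*,$$
which proves the first inequality.

Let $e\in S$ be a unit vector and $0<s<1$. The set $\{v\in S,\ (e^{\mathsf T}z)^2>s\}$ is the decreasing limit, as $j\to\infty$, of the sets in (B.5) with
$$B=M^{1/2}ee^{\mathsf T}M^{1/2}-sM-j\,\Pi_{S^\perp}.$$
So it too satisfies (B.5). Integrating over $s$, and using $\|z\|\le1$ and (B.4), we get
$$\int_{\{v\in S\}}|e^{\mathsf T}z|\,d\lambda\ge\int_{\{v\in S\}}(e^{\mathsf T}z)^2d\lambda\ge t/2.$$
For $\|a\|_*>0$, take $e=M^{-1/2}a/\|a\|_*$. The second inequality is trivial otherwise. □

**Lemma 4.** *Given two subsamples for which Lemmas 2 and 3 hold, with probability at least $39/40$ the maximizer $\hat\theta$ exists and $\theta\in\hat\Theta$.*

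**Proof.** Let $\xi=\sum_iw(X_i)v(X_i)-N\int wvf\,d\mu$, which lies in $S$. Since $G\le\min(\sigma,1)$, we have $w\le1$ and $\|M^{1/2}wv\|\le G$. Thus $\ell(\theta)$ is finite and $\mathsf E\|M^{1/2}\xi\|^2\le T$. With probability at least $39/40$,

$$|a^{\mathsf T}\xi|\le\sqrt{40T}\,\|a\|_*\le\frac t{12}\|a\|_*\quad\text{for all }a. \tag{B.6}$$

On the window, put $u=a^{\mathsf T}v$ and $q=\log f-\theta^{\mathsf T}v+\rho$, so that $0\le q\le2\rho\le2\sigma$. With $\varphi(s)=e^s-1-s$,

$$\ell(\theta+a)-\ell(\theta)=a^{\mathsf T}\xi-N\int wf\,\{\varphi(u-q)-\varphi(-q)\}\,d\mu.$$

Let $\chi(s)=\min(s^2,|s|)$. We use the elementary inequalities
$$\varphi\ge\chi/3,\qquad \chi(ss')\ge\chi(s)\chi(s'),\qquad \chi(s)\ge|s|-1.$$
They give $\varphi(u-q)\ge\chi(\sigma)(|a^{\mathsf T}\tilde v|-3)/3$. Moreover $\varphi(-q)\le\min(q^2/2,q)\le2\chi(\sigma)$. Where $w>0$ we have $w\chi(\sigma)=G^2/\sqrt{1+r^2}$, so (B.3) and (B.6) yield

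$$\ell(\theta+a)-\ell(\theta)\le a^{\mathsf T}\xi-\int_{\{v\in S\}}\frac{|a^{\mathsf T}\tilde v|/3-3}{\sqrt{1+r^2}}\,d\lambda\le3T-\frac t{12}\|a\|_*.$$

The function $\ell$ is upper semicontinuous by Fatou's lemma. It depends only on the projection of its argument onto $S$, where $\|\cdot\|_*$ is a norm. Hence it attains its maximum, and every maximizer has $\|\hat\theta-\theta\|_*\le36T/t$. Finally, $\theta$ meets the second constraint in (6), because $e^{\theta^{\mathsf T}v-\rho}\le f$ and $\lambda(\mathcal X)\le T$. □

Call a run *successful* if the conclusions of Lemmas 2–4 all hold. This has probability at least $9/10$. The next lemma turns each point of $\hat\Theta$ into an alternative that is hard to distinguish from $f$. Put $\Lambda=144kT/(\kappa t)\ge1$.

**Lemma 5.** *Under* (A2), *on a successful run every $\vartheta\in\hat\Theta$ satisfies*

$$|c^{\mathsf T}(\vartheta-\theta)|\le4\Lambda\Big\{\omega(8T/N)+4|c_1|\sqrt{2T/N}\Big\}.$$

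**Proof.** Let $a=\vartheta-\theta$ and $u=a^{\mathsf T}v$. Then $\|a\|_*\le72T/t$, so (B.3) gives $\eta(a)\le\Lambda$, and hence $|u|\le\Lambda R$ everywhere. Define

$$\phi=\operatorname{sign}(u)\,\frac{(|u|-2\Lambda\rho)_+}{4\Lambda},\qquad \tilde g=fe^\phi.$$

Since $|\phi-u/(4\Lambda)|\le\rho/2$, assumption (A2) shows that $\tilde g$ satisfies (1) with coefficient vector $\theta+a/(4\Lambda)$.

We bound $(\sqrt{\tilde g}-\sqrt f)^2=f(e^{\phi/2}-1)^2$ in three cases.

- If $G<1$, then $|\phi|\le G$, and the expression is at most $G^2f$.
- If $G=1$ and $\phi\le0$, it is at most $f=G^2f$.
- If $G=1$ and $\phi>0$, then $\phi\le u-2\rho$, and it is at most $fe^\phi\le G^2e^{\vartheta^{\mathsf T}v-\rho}$.

Using $\lambda(\mathcal X)\le T$ and the second constraint in (6), we obtain
$$\|\sqrt{\tilde g}-\sqrt f\|_2^2\le2T/N\le1/4.$$
By (A.1), normalization gives a pair $(g,\theta')\in\mathcal M(\rho)$ with $H^2(f,g)\le8T/N$. The vector $\theta'$ differs from $\theta+a/(4\Lambda)$ only in its first coordinate, and by at most $4\sqrt{2T/N}$. The result follows from (2). □

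**Proof of Theorem 1.** By Chernoff's bound, the probability that at least half of the $2^i$ runs at level $i$ fail is at most $0.6^{2^i}\le\exp(-2^{i-1})$.

Let $1\le s\le n/(400T)$, and let $j$ be the least integer with $2^j\ge4s$. Then $N_j\ge n/(48s)\ge8T$. A strict majority of runs succeed at every level $i\ge j$, except with probability at most
$$\sum_{i\ge j}\exp(-2^{i-1})\le\frac{e^{-2s}}{1-e^{-2s}}\le e^{-s}.$$
On this event $\gamma\in\hat I_s$. In particular $\hat I_s$ is nonempty, so it contains $\hat\gamma$.

A number belonging to a majority of the sets $c^{\mathsf T}\hat\Theta$ at level $j$ belongs to one that comes from a successful run. Under (A2), all of $I_j$ therefore obeys the bound of Lemma 5 with $N=N_j$. This gives (7) with $C=400\max(T,\Lambda\sqrt T)$, which by (3) is bounded by a polynomial in $k$. □

**Proof of Corollary 1.** Let $s_*=\lfloor n/C\rfloor$. By Theorem 1, the risk is at most
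$$\sum_{s=1}^{s_*}e^{1-s}\min(\Delta_s^2,n^2)+n^2e^{-s_*}.$$
For any $n'\le n/(4C)$, Proposition 1(i) gives
$$\min\{\omega(Cs/n)^2,n^2\}\le16e^{s/2}\mathcal R(n',n).$$
The sum is therefore at most an absolute multiple of $C^2\{\mathcal R(n',n)+1/n\}$. The last term is at most an absolute multiple of $C^3/n$. □

**Proof of Corollary 2.** For each $l$ with $s_l\le n/C$, compute $\hat I_{s_l}$ using $\rho_l$. Choose a point from the intersection of the longest initial sequence of these intervals that has a common point, or zero if there is none. If $(f,\theta)\in\mathcal M(\rho_l/2)$, then (A1) holds for $\rho_1,\dots,\rho_l$. The corresponding events of Theorem 1 all occur, except with probability at most $\sum_ie^{-s_i}\le e^{-s}$. The first $l$ intervals then contain $\gamma$, so the chosen point lies in the $l$th. □

## Appendix C. Proof of Theorem 2

Here and in Appendix D we use two inequalities. The first is

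$$\int f\min\{\log^2(g/f),1\}\,d\mu\le7H^2(f,g), \tag{C.1}$$

which follows from $(e^{s/2}-1)^2\ge\min(s^2,1)/7$. The second is the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$ of degree at most $m$, a convex body $K\subset\mathbb R^d$ and a measurable $F\subset K$ of positive volume,

$$\sup_K|P|\le(4d|K|/|F|)^m\sup_F|P|. \tag{C.2}$$

For small $\delta>0$ and a smooth function $\zeta$, define densities on $[-2,2]^2$ by

$$f_\zeta(y)\propto\exp\{-(y_2/\delta-\zeta(y_1))^2/2\},\qquad f_*(y)\propto\exp\{-y_2^2/(4\delta^2)\}.$$

*The lower bound.* Let $\zeta$ be a centred Gaussian process with covariance $\exp\{-(s-s')^2/l^2\}$, which has smooth paths. For the moment, let $y_2$ range over $\mathbb R$. The first coordinates of the sample are then uniform. Given these, the $n$ values of $y_2/\delta$ under the mixture of the $f_\zeta$ are centred normal, with a covariance matrix that tends almost surely to $2I$ as $l\to0$. Under $f_*$ their covariance matrix is $2I$. We can thus fix $l$, independently of $\delta$, so that the two sample distributions are within $1/10$ in total variation.

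Choose $B$ so that, with probability at least $9/10$, $\zeta$ and its first three derivatives are bounded by $B$ on $[-2,2]$. Condition on that event, and let $\mathcal G$ consist of $f_*$ and the corresponding $f_\zeta$. Conditioning adds at most $1/10$ to the total variation distance. For small $\delta$, restoring the restriction $|y_2|\le2$ adds at most another $1/10$.

Uniformly over the family, as $\delta\to0$,
$$\log f_\zeta(x)=-\frac1{2\delta^2}+O(1/\delta),\qquad \log f_*(x)=-\frac1{4\delta^2}+O(1/\delta).$$
For small $\delta$ these differ by at least $2\Delta$, where $\Delta=1/(10\delta^2)\ge1$. Every estimator therefore has error at least $\Delta$ with probability at least $(1-3/10)/2>1/3$, for some member of $\mathcal G$.

*The modulus.* The third derivatives of the log-densities are $O(1/\delta)$. So $\mathcal G\subset\mathcal H(L/2)$ with $L=B'/\delta$, where $B'$ depends only on $B$. Below, $\lesssim$ hides absolute constants.

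Let $f\in\mathcal G$, let $g\in\mathcal H(L)$ satisfy $H^2(f,g)\le\epsilon$, and put $u=\log(g/f)$. For each $y_1$, there is a segment of $y_2$-values of length $2\delta$ on which $f\gtrsim1/\delta$. Apply (C.1) and then Markov's inequality twice. If $\epsilon$ is below an absolute constant $\epsilon_1$, then for at least half of the $y_1$ we have $|u|\lesssim\sqrt\epsilon$ on at least half of the segment.

For such a $y_1$, apply (C.2) on $[-2,2]$ to the quadratic Taylor polynomial of $u(y_1,\cdot)$ at the midpoint of the segment. This gives
$$|u(y_1,1)|\lesssim\delta^{-2}(\sqrt\epsilon+L\delta^3)+L.$$
A second application, to the quadratic Taylor polynomial of $u(\cdot,1)$ at zero, gives $|u(x)|\lesssim\delta^{-2}\sqrt\epsilon+L$. Finally, take $\delta$ small enough that $L\le\delta^{-2}n^{-1/2}$. □

## Appendix D. Proof of Theorem 3

Let $V$ be the volume of the unit ball, $q=ph_*$, and $\Psi(h)=h^d\min(L^2h^{2\beta},1)$. Since $h_0/h_*=\int_0^1e^{qs}ds$, we have

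$$e^{-q}\le h_*/h_0\le e^{-q/2},\qquad \alpha^{2\beta+d}\Psi(h)\le\Psi(\alpha h)\le\alpha^d\Psi(h)\quad(0<\alpha\le1). \tag{D.1}$$

*Upper bound.* Take $A\ge4(2\beta+d)$. Let $K$ be the ball of radius $Ah_*/4$ whose centre is at distance $3Ah_*/4$ from $x$ in the direction of $\nabla\psi(x)$, or in any direction if $p=0$. By (A3), $f\ge f(x)e^{Aq/4-1}$ on $K$.

For $(g,\theta')\in\mathcal M(\rho)$, put $u=(\theta'-\theta)^{\mathsf T}v$ and $\delta=L(Ah_*)^\beta$. Then $|\log(g/f)-u|\le2\delta$ on $K$. If $|u|>3\delta$ on at least half of $K$, then (C.1) and (D.1) give

$$H^2(f,g)\ge\frac{V}{14e\,4^d}f(x)e^{Aq/4}\Psi(Ah_*)\ge\frac{V(A/4)^d}{14e}\,\epsilon.$$

Choose $A$ so that the right side exceeds $\epsilon$. Every alternative in (2) then has $|u|\le3\delta$ on at least half of $K$. Applying (C.2) on the ball of radius $Ah_*$ about $x$ bounds $|u(x)|$ by a constant multiple of $Lh_*^\beta$.

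*Lower bound.* Let $h=\alpha h_*$ with $\alpha\le2/5$, and let $\pi$ be the probability of the ball of radius $h$ about $x$. By (A3), $\pi\le Vf(x)e^{1+q/2}h^d$. Using (D.1), and the fact that $K$ has probability at most one, we find

$$\pi\min(L^2h^{2\beta},1)\le eV\alpha\epsilon,\qquad \pi\le e^2(4\alpha/A)^d.$$

Fix $\alpha$, depending only on $d$, so that these bounds are at most $\epsilon/4$ and $1/2$ respectively.

Put $\delta'=Lh^\beta/2$ and $\tilde g=f\exp\{-(\delta'-\rho/2)_+\}$. The exponent differs from $-\delta'$ by at most $\rho/2$. By (A2), $\tilde g$ therefore satisfies (1) with $\theta_1$ replaced by $\theta_1-\delta'$. Also
$$\|\sqrt{\tilde g}-\sqrt f\|_2^2\le\pi\min(\delta'^2,1)\le\epsilon/4,$$
so the normalized density $g$ has $H^2(f,g)\le\epsilon$ by (A.1). Jensen's inequality gives $\int\tilde g\,d\mu\ge e^{-\delta'\pi}$. Hence $\log g(x)-\log f(x)\le-\delta'/2$, and $\omega(\epsilon)\ge\alpha^\beta Lh_*^\beta/4$. □
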